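# Copositive–Plus Normal Maps Beyond Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Ferris showed that a pivotal method solves every feasible affine variational inequality on a polyhedron $C$ whose matrix $A$ is copositive–plus with respect to the recession cone of $C$. We extend this result to non–polyhedral closed convex sets in $\mathbb R^n$, with feasibility defined by the barrier cone. Let $N=\ker(A+A^\top)$, and let $A$ be copositive–plus with respect to the recession cone of the closure of $C+N$; for polyhedra this is the original hypothesis. We prove that feasibility implies solvability under two conditions on $C$. Its sum with each subspace of $N$ must be closed, and its cones of feasible directions must be polyhedral along every open half–line in $C$ parallel to $N$. Solutions are obtained as cluster points of pivotal solutions on polytopes. Both conditions are necessary if feasibility is to imply solvability whenever a positive semi–definite matrix is added to $A$. In particular, we determine all closed convex sets on which every feasible monotone affine variational inequality is solvable.

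**Keywords:** *Copositive–plus matrices, normal maps, lineality space, variational inequalities, closed convex sets*

**AMS Subject Classification:** 90C33, 49J40, 52A20

## 1. Introduction

Let $C\subset\mathbb R^n$ be a nonempty closed convex set, $A\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$. The affine variational inequality $\mathrm{AVI}(A,a,C)$ asks for $z\in C$ with

$$\langle Az-a,\,y-z\rangle\ge 0,\qquad \forall y\in C. \tag{AVI}$$

It is solvable exactly when the equation

$$A_C(x):=A\pi_C(x)+x-\pi_C(x)=a \tag{NE}$$

is solvable, where $\pi_C$ is the Euclidean projection and $A_C$ is the normal map [16]. We call (AVI) *feasible* if it has a *feasible point*, that is, a point $y$ with

$$y\in C,\qquad a-Ay\in\operatorname{bar}C:=\{v:\ \sup\nolimits_{x\in C}\langle v,x\rangle<\infty\}. \tag{1}$$

Every solution is a feasible point, so $\operatorname{im}A_C\subset A(C)+\operatorname{bar}C$. Our subject is the reverse inclusion.

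Lemke [13] proved the reverse inclusion for copositive–plus matrices on the nonnegative orthant. Cao and Ferris [4] extended his method to polyhedra, assuming that $A$ is invertible on the lineality space of $C$. In [3, Theorem 3.5] they removed that assumption: if $C$ is polyhedral and $A$ is copositive–plus with respect to $\operatorname{rec}C$, their method solves (NE) or shows that it has no solution. The later method of Kim, Huber and Ferris [10] also requires a polyhedral set.

Three results outside the polyhedral setting are close to ours. Gowda and Seidman [7] proved existence theorems for copositive–plus operators on cones. They also showed that, among closed convex *cones* in $\mathbb R^n$, only the polyhedral ones make every feasible copositive–plus problem solvable. Martínez-Legaz, Noll and Sosa [14] showed that all convex quadratic functions bounded below on $C$ attain their infima exactly when all linear images of $C$ are closed; this concerns symmetric positive semi–definite matrices. Finally, range theorems for monotone operators, such as that of Brézis and Haraux [2], describe a range up to its boundary. None of these results decides solvability on the boundary for nonsymmetric matrices and general convex sets.

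We need one hypothesis on the matrix and one on the set.

**Definition 1.1.** *A matrix $A$ is* copositive–plus with respect to a cone $K$ *if $\langle d,Ad\rangle\ge0$ for all $d\in K$, with equality only when $(A+A^\top)d=0$. It is* copositive–plus on the set $C$ *if it is copositive–plus with respect to*

$$\operatorname{rec}\operatorname{cl}(C+N),\qquad N=\ker(A+A^\top).$$

For polyhedral $C$ this cone is $\operatorname{rec}C+N$. Adding an element of $N$ to $d$ changes neither $\langle d,Ad\rangle$ nor $(A+A^\top)d$, so we recover exactly the hypothesis of [3]. A positive semi–definite matrix is copositive–plus on every set.

For curved sets, $\operatorname{rec}C$ alone is too small. Take

$$C=\{z\in\mathbb R^2: z_2\ge z_1^2\},\qquad Az-a=(1-2z_1,\ 1).$$

Here $A$ is copositive–plus with respect to $\operatorname{rec}C$ and every point of $C$ is feasible. There is no solution, because $(2z_1-1,-1)$ is never a multiple of the normal $(2z_1,-1)$.

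**Definition 1.2.** *The set $C$ is* ray–polyhedral *with respect to a subspace $V$ if*

*(R1) $C+W$ is closed for every subspace $W\subset V$;*

*(R2) $\operatorname{cone}(C-z)+\mathbb Rd$ is polyhedral for every $z\in C$ and every nonzero $d\in V\cap\operatorname{rec}C$.*

*When $V=\mathbb R^n$ we simply call $C$ ray–polyhedral.*

The cone in (R2) is the cone of feasible directions at $z+td$ for any $t>0$. Thus (R2) restricts $C$ only along the open half–lines that it contains. Polyhedra, compact convex sets, solid elliptic paraboloids and all their nonempty finite intersections are ray–polyhedral (Lemma 2.1).

The cylinder $\{z\in\mathbb R^3:z_1^2+z_2^2\le1\}$ satisfies (R1) but not (R2). On it, the monotone problem with $Az-a=(-z_3,\,1,\,z_1-1)$ is feasible and has no solution. Removing the lineality leaves the constraint $z_1=1$, for which no multiplier exists.

We prove that

$$\operatorname{im}A_C=A(C)+\operatorname{bar}C$$

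whenever $A$ is copositive–plus on $C$ and $C$ is ray–polyhedral with respect to $N$. Under these hypotheses, the method of [4], applied to regularized problems on polytopes, gives a sequence that is bounded exactly when (AVI) is feasible. Its cluster points are solutions. This procedure is a limiting one in general, but for polyhedra our argument also gives finite termination, as in [3].

Theorem 4.5 contains these results together with their converses. The condition on $C$ is necessary for the range formula to persist under positive semi–definite perturbations of $A$. When $C$ has interior points, both conditions are necessary for the boundedness assertion to persist.

The proof reverses the reduction of [3]: we *insert* lines into $C$ one at a time, and then remove them. The multiplier argument in Proposition 3.1 is adapted from [3, Theorem 3.4]. We also use a weak form of Karamardian's coercivity condition [9], truncation as in [5, 6], and the standard analysis of normalized unbounded sequences [1]. Closedness of projections and local polyhedrality were studied by Klee [11, 12].

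Our notation follows [17]. Throughout, $S=\frac12(A+A^\top)$ and $N=\ker S$. Positive semi–definite matrices need not be symmetric. The closed ball of radius $\rho$ about the origin is $B_\rho$, and $K^\circ$ is the polar of a cone $K$. For $z\in C$ we put $\operatorname{cone}(C-z)=\{t(y-z):t\ge0,\ y\in C\}$, with no closure taken. We call $C$ *locally polyhedral* if this cone is polyhedral for every $z\in C$. We use the identity $(\operatorname{bar}C)^\circ=\operatorname{rec}C$ [17, Corollary 14.2.1] and its consequence $\operatorname{ri}\big((\operatorname{rec}C)^\circ\big)\subset\operatorname{bar}C$.

## 2. Basic Approximation Techniques

We begin with two geometric facts. The first supplies examples.

**Lemma 2.1.** *Suppose that $C+\mathbb Rd$ is polyhedral for every nonzero $d\in V\cap\operatorname{rec}C$. Then $C$ is ray–polyhedral with respect to $V$. The hypothesis is preserved by nonempty finite intersections.*

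*Proof.* Let $W\subset V$ be a subspace. If $W\cap\operatorname{rec}C=\{0\}$, then $C+W$ is closed by [17, Corollary 9.1.2]. Otherwise this intersection contains some $d\ne0$, and $C+W=(C+\mathbb Rd)+W$ is polyhedral. This proves (R1). Condition (R2) follows from

$$\operatorname{cone}(C-z)+\mathbb Rd=\operatorname{cone}(C+\mathbb Rd-z).$$

For the last assertion, a recession direction $d$ of $C_1\cap C_2$ is a recession direction of both sets. Hence $(C_1\cap C_2)+\mathbb Rd=(C_1+\mathbb Rd)\cap(C_2+\mathbb Rd)$. □

The lemma applies with $V=\mathbb R^n$ to polyhedra and to compact convex sets. It also applies to the epigraph of any finite convex function with superlinear growth, since then $C+\mathbb Rd=\mathbb R^n$. As an example of both our hypotheses, let $G$ be copositive–plus with respect to $\mathbb R^m_+$, let $g\in\mathbb R^m$, and put

$$A=\begin{bmatrix}G&-g\\ g^\top&0\end{bmatrix},\qquad C=\{(u,t):u\ge0,\ t\ge\|u\|^2\}.$$

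Then $C$ is ray–polyhedral. Moreover, $A$ is copositive–plus on $C$, because $C+N=(\mathbb R^m_++\ker(G+G^\top))\times\mathbb R$.

**Lemma 2.2** (cf. [11]). *If $C$ is closed and locally polyhedral, then every bounded subset of $C$ lies in a polytope contained in $C$.*

*Proof.* For $x\in C$, choose $x_1,\dots,x_p\in C$ such that the vectors $x_i-x$ generate $\operatorname{cone}(C-x)$. The polytope $P_x=\operatorname{conv}\{x,x_1,\dots,x_p\}$ agrees near $x$ with $x+\operatorname{cone}(C-x)$. It therefore contains a neighborhood of $x$ in $C$. Finitely many $P_x$ cover the compact set $C\cap B_\rho$, and we take their convex hull. □

Next we express Definition 1.1 as a growth condition. For a subspace $V$, consider the requirement that, for some $\mu>0$ and $\gamma\in\mathbb R$,

$$V\subset\ker(A+A^\top),\qquad \langle z,Az\rangle\ge\mu\operatorname{dist}(z,V)^2-\gamma\quad\forall z\in C. \tag{2}$$

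**Lemma 2.3.** *Let $A$ be copositive–plus on $C$ and let $M$ be positive semi–definite. Then (2) holds for the matrix $A+M$ and the subspace $V=N\cap\ker(M+M^\top)$.*

*Proof.* First let $M=0$. If (2) fails, there are $z_j\in C$ whose projections $u_j$ onto $N^\perp$ satisfy

$$\langle u_j,Su_j\rangle<\|u_j\|^2/j-j.$$

Then $u_j\in C+N$ and $\|u_j\|\to\infty$. A cluster point $d$ of $u_j/\|u_j\|$ is a unit vector in $N^\perp\cap\operatorname{rec}\operatorname{cl}(C+N)$ with $\langle d,Sd\rangle\le0$. Definition 1.1 gives $d\in N$, a contradiction.

For general $M$, the quadratic form $\mu\operatorname{dist}(z,N)^2+\langle z,Mz\rangle$ is nonnegative and vanishes exactly on $V$. It therefore dominates a positive multiple of $\operatorname{dist}(z,V)^2$. □

Condition (2) passes from $C$ to $C+W$ for every subspace $W\subset V$. Applying it along half–lines gives

$$\langle d,Ad\rangle\ge\mu\operatorname{dist}(d,V)^2,\qquad\forall d\in\operatorname{rec}C. \tag{3}$$

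In particular, (2) implies the weaker condition

$$A\text{ is copositive–plus with respect to }\operatorname{rec}C,\qquad \liminf_{z\in C,\ \|z\|\to\infty}\frac{\langle z,Az\rangle}{\|z\|}\ge0, \tag{4}$$

whose second part is vacuous for bounded $C$.

We compare points of $C$ by means of

$$\varphi(z,y):=\langle Az-a,z-y\rangle=\langle z-y,S(z-y)\rangle+\langle Ay-a,z-y\rangle. \tag{5}$$

**Lemma 2.4.** *Assume (4), and let $\emptyset\ne X\subset C$. Let $u_j\in C$ satisfy $\|u_j\|\to\infty$ and $u_j/\|u_j\|\to d$. Suppose that, for each $y\in X$, we have $\varphi(u_j,y)\le0$ for all large $j$. Then*

$$d\in\operatorname{rec}C,\qquad Sd=0,\qquad \langle Ay-a,d\rangle\le0\quad\forall y\in X.$$

*Proof.* Since $C$ is closed and convex, $d\in\operatorname{rec}C$. For $y\in X$ and large $j$, (5) gives

$$\langle u_j,Au_j\rangle-2\langle y,Su_j\rangle+\langle y,Sy\rangle+\langle Ay-a,u_j-y\rangle\le0.$$

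Dividing by $\|u_j\|^2$ yields $\langle d,Ad\rangle\le0$, so $Sd=0$. Dividing instead by $\|u_j\|$, and using $Sd=0$ and the second part of (4), yields the last assertion. □

We now describe the approximation. Choose $\varepsilon_j>0$ with $\varepsilon_j\to0$, and nonempty polytopes $P_j\subset C$ such that

$$\operatorname{dist}(y,P_j)\le\varepsilon_j,\qquad\forall y\in C\cap B_j.$$

An *approximating sequence* for (AVI) is any sequence $\{z_j\}$ in which $z_j$ solves $\mathrm{AVI}(A+\varepsilon_jI,a,P_j)$, for some such choice of $\varepsilon_j$ and $P_j$. These sequences exist, because the method of [4] solves any affine variational inequality on a nonempty polytope in finitely many pivots.

Call $\rho>0$ a *comparison radius* for (AVI) if, for each $z\in C$, there is $y\in C\cap B_\rho$ with $\varphi(z,y)\ge0$. If there is no comparison radius, we can choose $z_j\in C$ with

$$\varphi(z_j,y)<0,\qquad\forall y\in C\cap B_j. \tag{6}$$

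Since $\varphi(z_j,z_j)=0$, these points satisfy $\|z_j\|>j$.

**Proposition 2.5.** *The following hold for arbitrary $A$, $a$ and $C$.*

*(i) Every cluster point of an approximating sequence solves (AVI).*

*(ii) All approximating sequences are bounded if and only if (AVI) has a comparison radius.*

*(iii) If $\rho$ is a comparison radius and $r>\rho$, then every solution of $\mathrm{AVI}(A,a,C\cap[-r,r]^n)$ solves (AVI).*

*Proof.* (i) Given $y\in C$, choose $y_j\in P_j$ converging to $y$. Pass to the limit along the relevant subsequence in $\langle Az_j+\varepsilon_jz_j-a,y_j-z_j\rangle\ge0$.

(ii) Let $\rho$ be a comparison radius, and let $j\ge\rho$ be so large that $\varepsilon_j\le1$. Choose $y\in C\cap B_\rho$ with $\varphi(z_j,y)\ge0$, and $y'\in P_j$ with $\|y-y'\|\le\varepsilon_j$. Then

$$\varepsilon_j\langle z_j,z_j-y'\rangle\le-\varphi(z_j,y')\le\varepsilon_j\|Az_j-a\|.$$

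Hence $\|z_j\|^2\le(\rho+1+\|A\|)\|z_j\|+\|a\|$, and the sequence is bounded.

Conversely, suppose that there is no comparison radius, and take $z_j$ as in (6). By compactness there is $\varepsilon_j\in(0,1/j]$ such that

$$\varphi(z_j,y)+\varepsilon_j\langle z_j,z_j-y\rangle\le0,\qquad\forall y\in C\cap B_j.$$

Let $P_j$ be the convex hull of $z_j$ and a finite $\varepsilon_j$–net in $C\cap B_j$. The inequality is affine in $y$, so it holds on $P_j$. Thus $\{z_j\}$ is an unbounded approximating sequence.

(iii) Let $z$ solve the truncated problem, and choose $y\in C\cap B_\rho$ with $\varphi(z,y)\ge0$. Both $z$ and $y$ then minimize $\langle Az-a,\cdot\rangle$ on $C\cap[-r,r]^n$. Since $y$ is interior to the cube, it minimizes this linear function on $C$. Therefore $z$ does too. □

## 3. Reductions for Ray–Polyhedral Sets

Our aim is to find a comparison radius for a feasible problem. By (1), a feasible point $y_0$ satisfies

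$$\langle Ay_0-a,d\rangle\ge0,\qquad\forall d\in\operatorname{rec}C. \tag{7}$$

The first reduction factors out a subspace of the lineality space. It produces either a comparison radius or a new direction.

**Proposition 3.1.** *Assume (2), and let (AVI) be feasible. Let $W\subset V\cap\operatorname{lin}C$ be a subspace such that*

$$\langle Aw,w'\rangle=0,\qquad\forall w,w'\in W. \tag{8}$$

*Suppose that $W=\{0\}$ or that $C$ is locally polyhedral. If (AVI) has no comparison radius, then there is $d\in(V\cap\operatorname{rec}C)\setminus W$ with*

$$\langle Az-a,d\rangle\le0,\qquad\forall z\in C. \tag{9}$$

*Proof.* Let $y_0$ be a feasible point, and put

$$h(z)=\pi_W(Az-a),\qquad H=\{z:h(z)=0\}.$$

By (7), $y_0\in H$. By (8), $H+W=H$. By (5), $\varphi(z+w,y)=\varphi(z,y)$ whenever $y\in H$ and $w\in W$. Take $z_j$ as in (6) and set $u_j=z_j-\pi_W(z_j)\in C$. Then

$$\varphi(u_j,y)<0,\qquad\forall y\in C\cap H\cap B_j. \tag{10}$$

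We claim that $\{u_j\}$ is unbounded. If $W=\{0\}$, this holds because $u_j=z_j$. Otherwise, suppose that the sequence is bounded. By Lemma 2.2, some polytope $P\subset C$ contains $y_0$ and all the $u_j$.

Hoffman's theorem [8] bounds the distance to the solution set of a consistent linear system by a constant times the residual. Applied to $P\cap H$, it gives $y_j\in P\cap H$ with $\|u_j-y_j\|\le\kappa_0\|h(u_j)\|$, where $\kappa_0$ is independent of $j$. Since $Au_j-a$ is bounded, there is a constant $\kappa>0$ such that

$$\varphi(u_j,y_j)\ge-\kappa\|h(u_j)\|.$$

Choose $w_j\in W$ with $\|w_j\|\le\kappa$ and $\langle h(u_j),w_j\rangle=-\kappa\|h(u_j)\|$. The points $y_j+w_j$ form a bounded sequence in $C\cap H$, and

$$\varphi(u_j,y_j+w_j)=\varphi(u_j,y_j)-\langle h(u_j),w_j\rangle\ge0.$$

This contradicts (10) and proves the claim.

Pass to a subsequence with $\|u_j\|\to\infty$ and $u_j/\|u_j\|\to e$. Then $e$ is a unit vector in $W^\perp$. Lemma 2.4 with $X=C\cap H$, together with (3), gives $e\in V\cap\operatorname{rec}C$ and

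$$\langle Ay-a,e\rangle\le0,\qquad\forall y\in C\cap H. \tag{11}$$

If $W=\{0\}$, take $d=e$.

Otherwise $T=\operatorname{cone}(C-y_0)$ is polyhedral. By (7), equality holds in (11) at $y_0$. If $x\in T\cap(A^\top W)^\perp$, then $y_0+tx\in C\cap H$ for small $t>0$, so $\langle A^\top e,x\rangle\le0$. Farkas' lemma now gives

$$A^\top e\in\big(T\cap(A^\top W)^\perp\big)^\circ=T^\circ+A^\top W.$$

Thus $A^\top d\in T^\circ$ for some $d\in e+W$. This $d$ lies in $(V\cap\operatorname{rec}C)\setminus W$ and satisfies $\langle Ay_0-a,d\rangle=0$. For $z\in C$ we conclude that $\langle Az-a,d\rangle=\langle z-y_0,A^\top d\rangle\le0$. □

The second reduction shows that such a direction may be inserted into the lineality space.

**Proposition 3.2.** *Let $d\in\operatorname{rec}C$ satisfy (9), and suppose that $\hat C=C+\mathbb Rd$ is closed and locally polyhedral. If $\mathrm{AVI}(A,a,\hat C)$ has a comparison radius, then so does $\mathrm{AVI}(A,a,C)$.*

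*Proof.* Let $\rho$ be a comparison radius on $\hat C$. By Lemma 2.2 there is a polytope $P$ with $\hat C\cap B_\rho\subset P\subset\hat C$. Each vertex $v$ of $P$ satisfies $v+sd\in C$ for all large $s$. Hence $P+sd\subset C$ for some $s\ge0$.

Given $z\in C$, choose $y\in P$ with $\varphi(z,y)\ge0$. By (9),

$$\varphi(z,y+sd)=\varphi(z,y)-s\langle Az-a,d\rangle\ge0.$$

Since $P+sd$ is bounded, the result follows. □

The two reductions combine as follows.

**Theorem 3.3.** *Assume (2), and let $C$ be ray–polyhedral with respect to $V$. If (AVI) is feasible, then it has a comparison radius.*

*Proof.* Fix a feasible point $y_0$. Starting from $W_0=\{0\}$, we construct subspaces $W_i\subset V$ of dimension $i$ and sets $C_i=C+W_i$ with three properties:

- $W_i$ satisfies (8);
- $y_0$ is a feasible point of $\mathrm{AVI}(A,a,C_i)$;
- if $i\ge1$, then $W_i$ contains a nonzero vector $d_1\in\operatorname{rec}C$.

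Each $C_i$ is closed by (R1) and satisfies (2). For $i\ge1$ it is locally polyhedral by (R2), because

$$\operatorname{cone}\big(C_i-(z+w)\big)=\big(\operatorname{cone}(C-z)+\mathbb Rd_1\big)+W_i,\qquad z\in C,\ w\in W_i.$$

If $\mathrm{AVI}(A,a,C_i)$ has a comparison radius, stop. Otherwise Proposition 3.1 gives $d=d_{i+1}\in(V\cap\operatorname{rec}C_i)\setminus W_i$ satisfying (9) on $C_i$. Put $W_{i+1}=W_i+\mathbb Rd$.

Since $C_i+W_i=C_i$, inequality (9) forces $\langle Aw,d\rangle=0$ for $w\in W_i$. Since $Sd=0$, we also have $\langle Ad,w\rangle=0$ and $\langle Ad,d\rangle=0$. Thus $W_{i+1}$ satisfies (8). By (7) and (9) on $C_i$, we have $\langle Ay_0-a,d\rangle=0$. Hence $y_0$ remains feasible on $C_{i+1}=C_i+\mathbb Rd$.

The construction stops after at most $\dim V$ steps. Proposition 3.2, applied to these steps in reverse order, gives a comparison radius on $C_0=C$. □

Definition 1.2 is needed only for right–hand sides on the relative boundary of $A(C)+\operatorname{bar}C$. This is shown by the next result, which is in the spirit of [2, 7].

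**Proposition 3.4.** *Assume (4). If $a\in\operatorname{ri}(A(C)+\operatorname{bar}C)$, then (AVI) has a comparison radius, and hence a solution.*

*Proof.* Consider the subspace

$$W=\{w\in N\cap\operatorname{lin}C:\ \langle Ay-a,w\rangle=0\ \ \forall y\in C\}.$$

Suppose that there is no comparison radius. By (5), the points in (6) may be taken in $W^\perp$. Lemma 2.4 with $X=C$ then gives a unit vector $d\in W^\perp\cap N\cap\operatorname{rec}C$ satisfying (9).

Since $\langle v,d\rangle\le0$ for $v\in\operatorname{bar}C$, the function $\langle\cdot,d\rangle$ attains its maximum over $A(C)+\operatorname{bar}C$ at the relative interior point $a$. It is therefore constant on that set. Hence $\langle Ay-a,d\rangle=0$ on $C$, and $\pm d\in(\operatorname{bar}C)^\circ=\operatorname{rec}C$. Thus $d\in W$, a contradiction. Solvability follows from Proposition 2.5. □

## 4. Necessity of the Hypotheses

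The converse rests on two facts from convex geometry. Mirkil [15] proved that a closed convex cone in $\mathbb R^n$ is polyhedral if all its linear images in $\mathbb R^2$ are closed. We need this without assuming that the cone is closed (cf. [11]).

**Lemma 4.1.** *Let $T$ be a convex cone containing the origin. If every linear image of $T$ in $\mathbb R^2$ is closed, then $T$ is polyhedral.*

*Proof.* The cone $\bar T=\operatorname{cl}T$ has the same images in $\mathbb R^2$ as $T$, so it is polyhedral by Mirkil's theorem. Let $F=\bar T\cap c^\perp$, with $c\in\bar T^\circ$, be any of its faces.

Suppose that $T\cap F$ is not dense in $F$. Then some functional $\langle q,\cdot\rangle$ is nonpositive on $T\cap F$ and positive at a point of $F$. The image of that point under $x\mapsto(\langle c,x\rangle,\langle q,x\rangle)$ does not belong to the image of $T$, a contradiction.

So the convex set $T\cap F$ is dense in $F$ and contains $\operatorname{ri}F$. Every point of $\bar T$ is in the relative interior of a face, and therefore $T=\bar T$. □

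**Lemma 4.2.** *Every nonempty closed convex set $E$ satisfies $\operatorname{ri}E+\operatorname{ri}\big((\operatorname{rec}E)^\circ\big)=\mathbb R^n$.*

*Proof.* The decomposition $x=\pi_E(x)+(x-\pi_E(x))$ shows that $E+(\operatorname{rec}E)^\circ=\mathbb R^n$. Take relative interiors [17, Corollary 6.6.2]. □

A small family of positive semi–definite matrices is enough to detect a failure of (R1) or (R2).

**Proposition 4.3.** *Let $V$ be a subspace. Suppose that every feasible problem $\mathrm{AVI}(\Pi+J,a,C)$ is solvable whenever $J$ is skew–symmetric and $\Pi$ is an orthogonal projector with $\ker\Pi\subset V$. Then $C$ is ray–polyhedral with respect to $V$.*

*Proof.* We first prove (R1). Let $W\subset V$ be a subspace, let $\Pi$ project onto $W^\perp$, and let $p\in E:=\operatorname{cl}(C+W)$. Since $\operatorname{ri}E\subset C+W$, Lemma 4.2 gives

$$p=y+w+v,\qquad y\in C,\quad w\in W,\quad v\in\operatorname{bar}E=W^\perp\cap\operatorname{bar}C.$$

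Then $\Pi p-\Pi y=v$, so $\mathrm{AVI}(\Pi,\Pi p,C)$ is feasible. Let $z$ solve it. The inequality $\langle\Pi(z-p),x-z\rangle\ge0$ extends from $x\in C$ to $x\in E$. Taking $x=p$ gives $\Pi(z-p)=0$, so $p\in C+W$.

For (R2), translate the given point of $C$ to the origin; this does not affect the hypothesis. Let $d\in V\cap\operatorname{rec}C$ be a unit vector, and put

$$\hat C=C+\mathbb Rd,\qquad T=\operatorname{cone}(C)+\mathbb Rd.$$

The set $\hat C$ is closed by (R1). Suppose that $T$ is not polyhedral. By Lemma 4.1, $\Lambda T$ is not closed for some linear map $\Lambda:\mathbb R^n\to\mathbb R^2$. A convex cone in the plane that contains a line through the origin is closed, so $\Lambda d=0$.

Choose coordinates in the plane so that $(0,1)\in\operatorname{cl}(\Lambda T)\setminus\Lambda T$ and the first coordinate is nonpositive on $\Lambda T$. Write $\Lambda x=(\langle c,x\rangle,\langle q,x\rangle)$. Then $c,q\perp d$, and

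$$c\in T^\circ,\qquad \langle q,x\rangle\le0\quad\forall x\in T\cap c^\perp,\qquad q+\lambda c\notin T^\circ\quad\forall\lambda\in\mathbb R. \tag{12}$$

The second assertion holds because $(0,1)\notin\Lambda T$, and the third because $(0,1)\in\operatorname{cl}(\Lambda T)$. Define

$$\Pi=I-dd^\top,\qquad \tilde A=\Pi+dc^\top-cd^\top.$$

We show that $\mathrm{AVI}(\tilde A,q,C)$ is feasible but has no solution.

Let $F=\hat C\cap c^\perp$, which contains the origin. Since $\operatorname{rec}F=\operatorname{rec}\hat C\cap c^\perp$, we have $(\operatorname{rec}F)^\circ=\operatorname{cl}\big((\operatorname{rec}\hat C)^\circ+\mathbb Rc\big)$. Consequently

$$\operatorname{ri}\big((\operatorname{rec}F)^\circ\big)=\operatorname{ri}\big((\operatorname{rec}\hat C)^\circ\big)+\mathbb Rc\subset\operatorname{bar}\hat C+\mathbb Rc.$$

By Lemma 4.2, $q=x+v+\tau c$ with $x\in F$, $v\in\operatorname{bar}\hat C$ and $\tau\in\mathbb R$. The vectors $q$, $v$ and $c$ are orthogonal to $d$, so $x$ is too. For large $s$, the point $y=x+sd$ lies in $C$, and

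$$q-\tilde Ay=q-x+sc=v+(\tau+s)c\in\operatorname{bar}C.$$

Thus the problem is feasible.

Suppose that $z$ solves it. Testing with $z+d$ gives $\langle c,z\rangle\ge0$, so $\langle c,z\rangle=0$ by (12). With $\lambda=\langle d,z\rangle$, it follows that

$$q-\tilde Az=q+\lambda c-\Pi z.$$

Testing with the origin and using (12) gives $\|\Pi z\|^2\le\langle q,z\rangle\le0$. Hence $z=\lambda d$, and the variational inequality becomes $\langle q+\lambda c,y\rangle\le0$ for all $y\in C$. Since $q+\lambda c\perp d$, this means that $q+\lambda c\in T^\circ$, contrary to (12). □

The hypothesis on the matrix can be recovered from a single symmetric problem.

**Proposition 4.4.** *Let $y_0\in\operatorname{int}C$. If $\mathrm{AVI}(S,Sy_0,C)$ has a comparison radius, then $A$ is copositive–plus on $C$.*

*Proof.* Take a comparison radius $\rho>\|y_0\|$ and put $Y=C\cap B_\rho$. The function

$$f(z)=\max_{y\in Y}\ \langle S(z-y_0),z-y\rangle$$

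is continuous, nonnegative on $C$, and invariant under translations by $N$. Hence it is nonnegative on $\operatorname{cl}(C+N)$.

Let $d\in\operatorname{rec}\operatorname{cl}(C+N)$, and let $x$ minimize $\langle Sd,\cdot\rangle$ on $Y$. Since $\langle Sd,x-y\rangle\le0$ for $y\in Y$, we have, for all $t\ge0$,

$$0\le f(x+td)\le t^2\langle d,Sd\rangle+t\langle Sd,x-y_0\rangle+f(x).$$

Thus $\langle d,Sd\rangle\ge0$. If equality holds, then $\langle Sd,x-y_0\rangle\ge0$. The interior point $y_0$ then minimizes $\langle Sd,\cdot\rangle$ on $Y$, so $Sd=0$. □

We can now assemble the main result.

**Theorem 4.5.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $A\in\mathbb R^{n\times n}$, and let $N=\ker(A+A^\top)$. Consider the following statements.*

*(a) $A$ is copositive–plus on $C$, and $C$ is ray–polyhedral with respect to $N$.*

*(b) Whenever $M$ is positive semi–definite and $\mathrm{AVI}(A+M,a,C)$ is feasible, every approximating sequence for this problem is bounded, and its cluster points are solutions.*

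*(c) For every positive semi–definite $M$,*

$$\operatorname{im}(A+M)_C=(A+M)(C)+\operatorname{bar}C.$$

*Then (a) implies (b), (b) implies (c), and (c) implies that $C$ is ray–polyhedral with respect to $N$. In particular, the three statements are equivalent when $A$ is copositive–plus on $C$. If $\operatorname{int}C\ne\emptyset$, then (a) and (b) are equivalent for every $A$.*

*Proof.* Assume (a). By Lemma 2.3, $A+M$ satisfies (2) with a subspace $V\subset N$, and $C$ is ray–polyhedral with respect to this smaller subspace. Theorem 3.3 and Proposition 2.5 give (b). Since approximating sequences exist, (b) implies (c).

Assume (c). Let $\Pi$ and $J$ be as in Proposition 4.3 with $V=N$, and let $\beta>\|S\|$. The matrix $M=\beta(\Pi+J)-A$ is positive semi–definite, because

$$\langle z,Mz\rangle=\beta\|\Pi z\|^2-\langle\Pi z,S\Pi z\rangle\ge0.$$

Multiplying the matrix and the right–hand side by $\beta$ affects neither feasibility nor solvability. Proposition 4.3 therefore shows that $C$ is ray–polyhedral with respect to $N$.

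Finally, assume (b) and let $y_0\in\operatorname{int}C$. The matrix $M=S-A$ is skew–symmetric, and $y_0$ is a feasible point of $\mathrm{AVI}(S,Sy_0,C)$. This problem has a comparison radius by Proposition 2.5(ii). Proposition 4.4 gives the remaining half of (a). □

Under (a), every approximating sequence for (AVI) thus has one of two behaviors. If the problem is feasible, the sequence is bounded, and each cluster point $z$ gives the solution $z+a-Az$ of (NE). Otherwise there is no solution, and $\|z_j\|\to\infty$ by Proposition 2.5(i).

For polyhedral $C$, statement (a) is precisely the hypothesis of [3, Theorem 3.5], and a finite procedure follows. Test (1) by linear programming. If it has a solution, apply the method of [4] on the nonempty sets $C\cap[-r,r]^n$ for $r=1,2,\dots$, checking each output against (AVI) by a linear program. By Theorem 3.3 and Proposition 2.5(iii), this ends with a solution.

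Letting the matrix vary gives a characterization of the sets alone.

**Corollary 4.6.** *For a nonempty closed convex set $C\subset\mathbb R^n$, the following are equivalent.*

*(i) $C$ is ray–polyhedral.*

*(ii) $\operatorname{im}A_C=A(C)+\operatorname{bar}C$ for every $A$ that is copositive–plus on $C$.*

*(iii) $\operatorname{im}A_C=A(C)+\operatorname{bar}C$ for every positive semi–definite $A$.*

*Proof.* Theorem 4.5 with $M=0$ shows that (i) implies (ii), and (iii) is a special case of (ii). Theorem 4.5 with $A=0$ shows that (iii) implies (i). □

When $V=\mathbb R^n$, condition (R1) says that all linear images of $C$ are closed. By Lemma 4.1, a ray–polyhedral cone is therefore polyhedral. Thus Corollary 4.6 contains the characterization of Gowda and Seidman [7].

## 5. Conclusions

For matrices that are copositive–plus on $C$, the alternative between solvability and infeasibility extends from polyhedra to ray–polyhedral sets, with no invertibility assumption on the lineality space. On every other closed convex set in $\mathbb R^n$ it fails for some positive semi–definite matrix. For an individual matrix that is copositive–plus on $C$, it suffices to check the geometric conditions with respect to $\ker(A+A^\top)$.

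Our proof gives no estimate of the comparison radius, and hence no finite stopping rule for curved sets. It would be useful to bound this radius in terms of the data when $C$ is described by convex quadratic inequalities.
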